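\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Universal Metrics Game for Arbitrary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over channels with binary input and output, two fixed additive metrics achieve the uniform-input mutual information of every channel. We ask how many metrics are needed on larger alphabets, when the code is arbitrary and may be designed together with the metrics. Let $\kappa=(|\X|-1)(|\Y|-1)-1\ge1$. For $|\Y|\ge|\X|$, we exhibit compound sets of strictly positive channels on which the best rate attainable with $K$ parallel linear decoders falls short of the compound capacity by $\Theta(K^{-2/\kappa})$. The converse holds for every code, even if each decoder returns a subexponential list and a genie chooses from the lists. It is matched by random codes, with the $K$ candidates compared by empirical mutual information. Such sets exist at every capacity in $(0,\log2)$ for binary inputs, and at every small enough capacity for larger inputs. For $|\Y|<|\X|$, we prove a loss of order at least $K^{-4/\kappa}$. Beyond the binary case there are therefore compound sets whose capacity no generalized linear decoder achieves with any code.
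\end{abstract}

\section{Introduction}

We consider communication over a discrete memoryless channel (DMC) whose law is unknown to both ends. The receiver may run $K$ decoders, each maximizing an additive metric fixed in advance. Our goal is to find how much rate this restriction costs when no assumption is made on the code.

\subsection{Universality}
If the channel lies in a known set $\Sc$, the largest reliable rate is the compound capacity \cite{bbt}
\[
C(\Sc)=\max_P\inf_{W\in\Sc}I(P,W).
\]
The maximum mutual information (MMI) decoder achieves it without knowing $\Sc$ \cite{ck}. Its score is not a sum over the symbols, so it does not fit directly into procedures such as the Viterbi algorithm.

\subsection{Linearity}
A linear decoder maximizes $d^n(x,y)=\sum_id(x_i,y_i)$ over the codewords $x$, for a single-letter metric $d:\X\times\Y\to\R$. Its random coding rate is well understood \cite{cn,mkls}. Structured codes can do strictly better. For example, take two parallel binary symmetric channels with different crossover probabilities below $1/2$. With the Hamming metric, a product code achieves capacity and a random code does not \cite{lap}.

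Random coding was long believed to be optimal for binary inputs \cite{bal}, but this fails already with three outputs \cite{counter,diag}. Single-letter converses for one channel and one metric are given in \cite{kg,sb}, and the mismatch capacity is not known in general. An obstruction to random coding is therefore not, by itself, an obstruction to linear decoding.

\subsection{Linear universal decoders}
Abbe and Zheng \cite{az} introduced generalized linear decoders, whose score is the maximum of finitely many additive metrics. They showed that these achieve the capacity of every finite union of one-sided sets. Abbe and Pulikkoonattu \cite{ap} studied the game in which the metrics are chosen before the channel, and proved that two metrics lose nothing for binary alphabets and uniform inputs. They asked whether finitely many metrics can suffice on other alphabets, and how many are needed for a given performance. These works analyze random codes, as do the later ones on decoding relative to a class of metrics \cite{merhav,ef}.

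In this paper we let the designer choose the code as well. When there are at least as many outputs as inputs, we determine the worst-case order of the loss over sets of channels bounded away from zero, and find that no code improves on random coding by more than a constant factor. The reason is that universality rules out the structure from which the examples above profit. A code within $\epsilon$ of capacity on the sets that we construct tolerates, on average over a family of their worst channels, an angle of only $O(\sqrt\epsilon)$ between the metric and the log-likelihood.

Section~\ref{s:known} recalls the known results that we use. Section~\ref{s:problem} states the problem, and Section~\ref{s:results} contains the results and their proofs.

\section{Known results for DMC}\label{s:known}

Throughout, $A=|\X|\ge2$, $B=|\Y|\ge2$, $(A,B)\ne(2,2)$ and
\[
\kappa=(A-1)(B-1)-1\ge1 .
\]
Logarithms are natural. A channel is an $A\times B$ stochastic matrix $W$ with rows $W_x$. We write $U$ for the uniform distribution on $\X$, and set $Q_W=UW$ and $I(W)=I(U,W)$. We also write $Q_W$ for the channel whose rows all equal $Q_W$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

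Let $\Hc$ be the space of $A\times B$ matrices whose rows and columns sum to zero. It has dimension $\kappa+1$. The orthogonal projection $d^\circ$ of a metric $d$ on $\Hc$ differs from $d$ by a function of $x$ plus a function of $y$. On a constant composition code, $d$ and $d^\circ$ therefore order the codewords in the same way.

For a channel $W$ with positive entries and $I(W)>0$, put
\[
\Lambda_W=(\log W)^\circ\ne0,\qquad \nu_W=\Lambda_W/|\Lambda_W| .
\]
If $Q_V=Q_W$, then $V-W\in\Hc$, and expanding the conditional entropies gives
\begin{equation}\label{e:breg}
A\,I(V)=A\,I(W)+\langle\Lambda_W,V-W\rangle+\sum_xD(V_x\|W_x).
\end{equation}
The \emph{mismatch} of a unit vector $d\in\Hc$ on $W$ is the sine of its angle with $\nu_W$,
\[
\theta(d,W)=|d-\langle d,\nu_W\rangle\nu_W| .
\]

For a word $x$ of uniform composition and an output word $y$, let $T_{x,y}$ be the conditional type of $y$ given $x$. Then $d^n(x,y)=\frac nA\langle d,T_{x,y}\rangle$, and $I(T_{x,y})$ is the empirical mutual information. The next lemma is the standard packing argument of \cite{ck}.

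\begin{lemma}\label{l:pack}
Let $R,\gamma>0$. For $n$ divisible by $A$, there are codebooks of $\lceil e^{nR}\rceil$ words of uniform composition with the following property. Uniformly over all channels, the probability that the codeword $x'$ of some wrong message has $I(T_{x',Y^n})\ge R+\gamma$ tends to zero.
\end{lemma}
\begin{IEEEproof}
Draw the codewords independently from the type class. For fixed $y$, each has $I(T_{x',y})\ge R+\gamma$ with probability at most $e^{-n(R+\gamma)+o(n)}$. So if the output is uniform among the words of a given conditional type, the event has expected probability at most $e^{-n\gamma+o(n)}$. There are polynomially many conditional types, so one codebook satisfies such a bound for all of them. The output of any DMC is a mixture of these uniform distributions.
\end{IEEEproof}

Call $F:\Y^n\to\R$ \emph{$\ell$-Lipschitz} if changing one coordinate changes $F$ by at most $\ell$.

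\begin{lemma}[Marton \cite{marton}]\label{l:marton}
If $P$ is a distribution on $\Y^n$, $Q$ is a distribution on $\Y$ and $F$ is $1$-Lipschitz, then $|\E_PF-\E_{Q^n}F|\le\sqrt{nD(P\|Q^n)/2}$.
\end{lemma}

The output of a code near capacity is close in divergence to a product distribution \cite{sv}. Polyanskiy and Verd\'u \cite{pv} combined this with concentration of measure to estimate Lipschitz functions of the output. At a gap $\epsilon$ to capacity, that method gives a precision of order $n\sqrt\epsilon$, and we use it for our weaker converse. The sharp converse requires comparing nearby channels with a precision of order $n\epsilon$. This is done in Proposition~\ref{p:blind}.

\section{Problem statement}\label{s:problem}

\subsection{The $\beta$ game}
With ties counted as errors, the random coding rate of the generalized linear decoder induced by $d_1,\dots,d_K$ is (cf.\ \cite{az})
\[
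I_{\rm MIS}(W)=\min\Big\{I(V):\ Q_V=Q_W,\ \max_k\langle d_k,V\rangle\ge\max_k\langle d_k,W\rangle\Big\}.
\]
The value of the game of \cite{ap} is
\[
\beta_K=\sup_{d_1,\dots,d_K}\ \inf_{W:\,I(W)>0}\frac{I_{\rm MIS}(W)}{I(W)} .
\]

\subsection{The game for arbitrary codes}
Given a codebook $\{x_m\}$, a metric $d$ and an output $y$, the \emph{rank} of a message $m$ is the number of messages $m'$ with $d^n(x_{m'},y)\ge d^n(x_m,y)$.

\begin{definition}\label{d:ck}
A rate $R$ is \emph{$K$-achievable} on $\Sc$ if, along a sequence of block lengths $n\to\infty$, there are codebooks with at least $e^{nR}$ messages, metrics $d_{1,n},\dots,d_{K,n}$ and integers $L_n=e^{o(n)}$ such that the following holds. With probability tending to one, uniformly in $W\in\Sc$, a uniformly chosen message sent over $W$ has rank at most $L_n$ for at least one of the $K$ metrics. The supremum of these rates is $C_K(\Sc)$.
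\end{definition}

The definition places no restriction on how the receiver chooses among the candidates. In particular, $C_K(\Sc)$ bounds the rate of every code that is reliable under a generalized linear decoder with $K$ metrics, whether ties are counted as errors or broken uniformly at random. Indeed, a unique maximizer of $\max_kd_k^n$ has rank one for some $k$.

For $0<C<\log A$ and $\rho>0$, nature chooses from
\[
\Sc=\Sc(C,\rho)=\{W:\ I(W)\ge C,\ W(y|x)\ge\rho\ \text{ for all }x,y\}.
\]
We take $\rho$ small enough for $\Sc$ to be nonempty. The set of its worst channels is $\Sigma=\{W\in\Sc:I(W)=C\}$. Both sets are invariant under permutations of the inputs. Since mutual information is concave in the input distribution, $C(\Sc)=C$.

\section{Results}\label{s:results}

\subsection{Main statements}

\begin{theorem}\label{t:main}
Let $\Sc=\Sc(C,\rho)$. The following bounds hold for all $K\ge1$, with positive constants $c_1,c_2$ that do not depend on $K$.
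\begin{enumerate}
\item[(i)] Suppose that $A\le B$. There is $C_0>0$, depending only on the alphabets and equal to $\log2$ when $A=2$, such that for every $C\in(0,C_0)$ and every small enough $\rho$,
\[
C-C_K(\Sc)\ge c_1K^{-2/\kappa}.
\]
\item[(ii)] For all $A$, $B$ and $C$, and every small enough $\rho$,
\[
C-C_K(\Sc)\ge c_1K^{-4/\kappa}.
\]
\item[(iii)] For all $A$, $B$, $C$ and $\rho$,
\[
C-C_K(\Sc)\le c_2K^{-2/\kappa}.
\]
Here the metrics depend only on $K$ and the alphabets. Each returns one candidate, and the receiver keeps the candidate of largest empirical mutual information.
\end{enumerate}
\end{theorem}

The converses follow from a statement about a single code, for which we need local coordinates. Fix $W_0\in\Sigma$ with all entries larger than $\rho$. The map $W\mapsto(Q_W,\nu_W,I(W))$ is a diffeomorphism near $W_0$. To see this, note that by \eqref{e:breg} the Hessian $G$ of $I$ along $\Hc$ is positive definite. A vector $\Delta$ in the kernel of the differential lies in $\Hc$, is orthogonal to $\Lambda_W$, and has $G\Delta$ parallel to $\Lambda_W$. So $\langle\Delta,G\Delta\rangle=0$ and $\Delta=0$. Both sides have dimension $A(B-1)$.

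We can thus write the channels near $W_0$ as $W(q,u,s)$. Here $q\in\R^{B-1}$ and $u\in\R^\kappa$ are smooth coordinates for $Q_W$ and $\nu_W$, centered at $W_0$, and $s=I(W)-C$. For small $r>0$, let
\[
\Omega=[-2r,2r]^{B-1+\kappa},\qquad \Omega'=[-r,r]^{B-1+\kappa}.
\]
The \emph{box} is the set of channels with coordinates in $\Omega\times[-r,0]$. The \emph{patch} $\Pi\subset\Sigma$ is the set with coordinates in $\Omega'\times\{0\}$. Integrals over these sets use Lebesgue measure in the coordinates. From now on, $c$ and the constants in $O(\cdot)$ depend only on $A,B,C,\rho,W_0,r$, and may change from line to line.

\begin{definition}
An \emph{$\epsilon$-universal code} is a sequence of constant composition codebooks, with arbitrary compositions, whose rates tend to some $R\ge C-\epsilon$ and for which $\frac1nI(X^n;Y^n)\to R$ on every $W\in\Sigma$.

A unit vector $d\in\Hc$ \emph{serves} the code on $W$ if there are unit vectors $d_n\to d$ in $\Hc$, integers $L_n=e^{o(n)}$ and $p>0$ such that, for large $n$, every message sent over $W$ has rank at most $L_n$ for $d_n$ with probability at least $p$.
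\end{definition}

By Fano's inequality, the condition on $I(X^n;Y^n)$ holds whenever the code is reliable on $\Sigma$ under some decoder, even one that knows the channel.

\begin{theorem}\label{t:tol}
Let $W_0\in\Sigma$ have all entries larger than $\rho$, and let $r$ and then $\epsilon>0$ be small enough. For every $\epsilon$-universal code, there is a continuous function $\tau$ on $\Pi$ such that
\[
\theta(d,W)\le\tau(W)\quad\text{whenever $d$ serves the code on }W\in\Pi,
\]
and $\int_\Pi\tau\le c\,\epsilon^{1/4}$. If $W_0$ is regular in the sense of Definition~\ref{d:reg} below, one can take $\int_\Pi\tau\le c\sqrt\epsilon$.
\end{theorem}

\subsection{Regular channels}
We look for a perturbation of the channel that leaves $I(W)$ unchanged, but makes any partial knowledge of the input more visible at the output. Comparisons of this kind between binary symmetric-output channels of equal capacity appear in \cite{gnsw}.

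For a distribution $\pi$ on $\X$, write $z=\pi-U$ and
\[
\omega(\pi)=|z|^2\big(1-\max_x\pi_x\big).
\]
A \emph{direction} is an $A\times B$ matrix $\zeta$ whose rows sum to zero. For a positive channel $W$, let $\phi_{W,\zeta}(\pi)$ be the derivative of $D(\pi W\|UW)$ with respect to $W$ in the direction $\zeta$. Write
\[
(\pi W)(y)=Q_W(y)(1+v_y),\qquad(\pi\zeta)(y)=a_y+\ell_y,
\]
where the $a_y$ are constants and $v_y,\ell_y$ are linear forms in $z$. Then
\begin{equation}\label{e:phi}
\phi_{W,\zeta}(\pi)=\sum_y\big[(a_y+\ell_y)\log(1+v_y)-a_yv_y\big].
\end{equation}
This function and its gradient vanish at $U$. Its average over the vertices $\delta_x$ of the simplex is the derivative of $I$ in the direction $\zeta$.

\begin{definition}\label{d:reg}
A positive channel $W$ is \emph{regular} if
\begin{enumerate}
\item[(a)] its rows are linearly independent;
\item[(b)] the linear map $\zeta\mapsto(\phi_{W,\zeta}(\delta_x))_{x\in\X}$ is onto $\R^A$;
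\item[(c)] for some $\zeta$, the function $\phi_{W,\zeta}$ vanishes at all vertices and satisfies $\phi_{W,\zeta}\ge\omega$.
\end{enumerate}
\end{definition}

Suppose that a smooth function $\psi$ on the simplex vanishes at the vertices, and vanishes with its gradient at $U$. Then
\begin{equation}\label{e:stab}
|\psi|\le c\,\|\psi\|_{C^2}\,\omega ,
\end{equation}
with $c$ depending only on $A$. If $\max_x\pi_x\le3/4$, this is Taylor's formula at $U$. Otherwise $|z|\ge1/4$, and it is the mean value theorem at the nearest vertex.

\begin{lemma}\label{l:field}
Near a regular channel $W_0$, there is a smooth field of directions $\zeta(W)$ such that $\phi_{W,\zeta(W)}\ge\omega/2$ and the derivative of $I$ along $\zeta(W)$ is zero.
\end{lemma}
\begin{IEEEproof}
By (b), the direction in (c) extends to a smooth field for which $\phi_{W,\zeta(W)}$ vanishes at the vertices. Apply \eqref{e:stab} to $\phi_{W,\zeta(W)}-\phi_{W_0,\zeta(W_0)}$.
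\end{IEEEproof}

\begin{prop}\label{p:bin}
If $A=2$, every positive channel with at least three distinct likelihood ratios is regular. For $B\ge3$, such channels take every value $I(W)\in(0,\log2)$.
\end{prop}
\begin{IEEEproof}
Condition (a) is clear. Let $t=\pi_1-\pi_2\in[-1,1]$, so that $(\pi W)(y)=Q_y(1+w_yt)$ with $|w_y|<1$. Then
\[
D(\pi W\|UW)=\sum_yQ_y\big[(1+w_yt)\log(1+w_yt)-w_yt\big],
\]
and the second derivative of the right side in $t$ is
\begin{equation}\label{e:second}
\frac1{t^2}\sum_yQ_y\Big[\frac1{1+w_yt}-1+w_yt\Big].
\end{equation}
Say that $w_1,w_2,w_3$ are distinct, and put $N(t)=\prod_{j=1}^3(1+w_jt)^2$. Vary $Q_j,w_j$ at rates $\dot Q_j,\dot w_j$ for $j\le3$. The sum $\sum_yQ_y/(1+w_yt)$ then varies at the rate
\[
\Gamma(t)=\sum_{j=1}^3\Big[\frac{\dot Q_j}{1+w_jt}-\frac{Q_j\dot w_j\,t}{(1+w_jt)^2}\Big].
\]
The six functions $1/(1+w_jt)$ and $t/(1+w_jt)^2$ are linearly independent. Each is a polynomial of degree at most five divided by $N$, so they span all such quotients. For any polynomial $P$ of degree at most two, we can therefore arrange that $\Gamma=t^2P/N$.

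The equalities $\Gamma(0)=\Gamma'(0)=0$ say that $\sum_yQ_y$ and $\sum_yQ_yw_y$ are stationary. The variation is thus a direction $\zeta$. By \eqref{e:second}, $f=\phi_{W,\zeta}$ satisfies
\[
f(0)=f'(0)=0,\qquad f''=P/N .
\]
If $f(\pm1)=0$, Rolle's theorem gives $P$ two zeros. Hence $P\mapsto(f(1),f(-1))$ is injective, and so bijective, on the polynomials of degree at most one. This proves (b).

By counting dimensions, some nonzero $P$ of degree at most two gives $f(\pm1)=0$. Counted with multiplicity, $f''$ has at most two zeros in $[-1,1]$, so $f$ has at most four. They are $-1,0,0,1$. Thus $f/(t^2(1-t^2))$ is continuous and has no zero on $[-1,1]$, and a multiple of $\zeta$ satisfies (c).

Finally, such a channel can be taken arbitrarily close to a noiseless one. Multiplying all the $w_y$ by a common factor in $(0,1]$ then gives every smaller positive value of $I$.
\end{IEEEproof}

\begin{prop}\label{p:gen}
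If $3\le A\le B$, there is $C_0>0$ such that regular channels take every value $I(W)\in(0,C_0)$.
\end{prop}
\begin{IEEEproof}
Let $\X=\{1,\dots,A\}$. We will approximate the polynomial
\[
\psi(\pi)=(A-2)\sum_xz_x^2-A\sum_xz_x^3=\sum_{x<x'}(\pi_x-\pi_{x'})^2(1-\pi_x-\pi_{x'}).
\]
The two expressions agree, since both equal $(A+1)\sum_x\pi_x^2-A\sum_x\pi_x^3-1$.

The second expression is nonnegative. It vanishes only if, for each $x$ in the support of $\pi$, all the other coordinates are equal. This leaves only $U$ and the vertices. Near $U$, we have $\psi=(A-2)|z|^2+O(|z|^3)$. If $\pi_x\ge3/4$, the pairs containing $x$ contribute at least $(A-2)(1-\pi_x)/4$. By compactness, $\psi$ is at least a positive multiple of $\omega$.

For $1\le j<A$, let $h_j\in\R^A$ have entries $0$ before position $j$, $A-j$ at position $j$, and $-1$ after it. These vectors form a basis of the vectors with zero sum. Write $z=\sum_jt_jh_j$. If $i<j$, then $h_i$ is constant on the support of $h_j$. Hence $\sum_xh_i(x)h_j(x)h_k(x)=0$ whenever the largest index occurs only once. It follows that $\sum_xz_x^3$ is a linear combination of the monomials $t_it_j^2$ with $i\le j$.

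For small $\sigma>0$, set $\sigma_j=\sigma^{A-j}$ and define a channel $W_\sigma$ by
\[
(\pi W_\sigma)(j)=\sigma^{3A}(1+v_j),\qquad v_j=\sigma_jt_j,\qquad 1\le j<A .
\]
The remaining probability is split equally among the other $B-A+1$ outputs. This channel is positive and satisfies (a).

Let $*$ be one of the other outputs, so that $v_*=O(\sigma^{3A})$. Any choice of $a_j,\ell_j$ for $j<A$ is completed to a direction by taking $a_*=-\sum_ja_j$ and $\ell_*=-\sum_j\ell_j$. If their coefficients are $O(\sigma^{-3(A-1)})$, the term $y=*$ of \eqref{e:phi} tends to zero in $C^2$. Under this size restriction, the terms $y<A$ can be made equal to any of the left sides below, where $\ell$ is a fixed linear form:
\begin{align*}
\sigma_j^{-1}\,\ell\,\log(1+v_j)&\ \to\ \ell\,t_j,\\
6\sigma_j^{-3}\big[(2+v_j)\log(1+v_j)-2v_j\big]&\ \to\ t_j^3,\\
2\sigma_j^{-1}\big[\sigma_i^{-1}t_j\log(1+v_i)-\sigma_j^{-1}t_i\log(1+v_j)\big]&\ \to\ t_it_j^2\qquad(i<j).
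\end{align*}
The limits hold in $C^2$ as $\sigma\to0$. The last one uses $\sigma_i/\sigma_j\to0$.

So $\psi$ and each of the functions $z_x^2$ are $C^2$ limits of functions $\phi_{W_\sigma,\zeta}$. The values of the $z_x^2$ at the vertices form the matrix $(1-2/A)\,\mathrm{Id}+A^{-2}\mathbf{1}\mathbf{1}^T$, which is invertible. This gives (b) for small $\sigma$. It also allows us to correct the approximation of $\psi$, by a term tending to zero in $C^2$, so that it vanishes exactly at the vertices. Condition (c) then follows from \eqref{e:stab}, after scaling.

Thus $W_\sigma$ is regular for all small $\sigma$. Moreover, $I(W_\sigma)$ is positive and continuous in $\sigma$, and tends to zero with $\sigma$.
\end{IEEEproof}

\subsection{Output distributions of a universal code}
In this subsection, $X^n$ is any random vector in $\X^n$. Let $P_W$ be the law of its output $Y^n$ through a positive channel $W$. Let $Y_{\sim i}$ be the output with coordinate $i$ removed, and let $\pi_i$ be the conditional law of $X_i$ given $Y_{\sim i}$. Put $z_i=\pi_i-U$, and define
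\begin{align*}
g(W)&=\tfrac1nD(P_W\|Q_W^n),\qquad\qquad \alpha(W)=\tfrac1n\textstyle\sum_i\E|z_i|,\\
\dist(V,W)&=\tfrac1n\sup\{\,|\E_{P_V}F-\E_{P_W}F|:\ F\text{ is $1$-Lipschitz}\,\}.
\end{align*}
Coupling the outputs letter by letter shows that $\dist(V,W)\le c|V-W|$. Part (a) of the next lemma is a form of the differentiation rule behind the generalized area theorem \cite{mmru}.

\begin{lemma}\label{l:diff}
\begin{enumerate}
\item[(a)] For every direction $\zeta$, $\partial_\zeta g(W)=\frac1n\sum_i\E\,\phi_{W,\zeta}(\pi_i)$.
\item[(b)] If $\Delta\in\Hc$ and $F$ is $1$-Lipschitz, then $\frac1n|\partial_\Delta\E_{P_W}F|\le c|\Delta|\,\alpha(W)$.
\item[(c)] If $r$ is small enough and $g\le\eta$ on $\Sigma$, then $g\le\eta$ on the box.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Give each coordinate its own channel $W^{(i)}$, differentiate in each one, and add. The joint law of $X_i$ and $Y_{\sim i}$ does not depend on $W^{(i)}$. By the chain rule, $ng$ is the sum of $\E D(\pi_iW^{(i)}\|UW^{(i)})$ and a term that does not involve $W^{(i)}$. This gives (a).

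In (b), coordinate $i$ contributes $\E\sum_y(\pi_i\Delta)(y)F(Y_{\sim i},y)$. The vector $\pi_i\Delta=z_i\Delta$ has zero sum, so this is at most $\E\|z_i\Delta\|_1$ in absolute value.

For (c), write $V^\lambda=Q_V+\lambda(V-Q_V)$. Fix $\lambda>1$ such that $W_0^\lambda$ has all entries above $\rho$. By convexity, $I(W_0^\lambda)\ge\lambda C>C$. So for small $r$ and every $V$ in the box, $V^\lambda$ also has entries above $\rho$ and $I(V^\lambda)>C$. Since $I(V)\le C$, we have $V^{\lambda'}\in\Sigma$ for some $\lambda'\in[1,\lambda]$. The channel $V$ is obtained from $V^{\lambda'}$ by replacing the output, with probability $1-1/\lambda'$, by an independent sample of $Q_V$. This operation preserves $Q_V^n$, so $g(V)\le g(V^{\lambda'})$ by data processing.
\end{IEEEproof}

By (a), $g$ is Lipschitz on the channels with entries at least $\rho$, with a constant that depends neither on $n$ nor on the law of $X^n$.

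We now come to the main estimate. For the pairs of channels that it compares, both the coupling bound and Lemma~\ref{l:marton} would give only $O(\sqrt\eta)$.

\begin{prop}\label{p:blind}
Let $W_0$ be regular, and let $r$ and then $\eta>0$ be small enough. If $g\le\eta$ on $\Sigma$, then for every unit vector $e\in\R^\kappa$,
\[
\int_{\Omega'}\dist\big(W(q,u,0),\,W(q,u+\sqrt\eta\,e,0)\big)\,dq\,du\le c\,\eta .
\]
\end{prop}
\begin{IEEEproof}
Let $\alpha_2(W)=\frac1n\sum_i\E|z_i|^2$ and $\alpha_\omega(W)=\frac1n\sum_i\E\,\omega(\pi_i)$. By Lemma~\ref{l:diff}(c), $0\le g\le\eta$ on the box. For a fixed smooth vector field $\xi$ on a rectangular region $\mathcal R$ of the coordinates, the divergence theorem gives
\begin{equation}\label{e:div}
\int_{\mathcal R}\xi\cdot\nabla g=\int_{\partial\mathcal R}g\,\xi\cdot\mathbf n-\int_{\mathcal R}g\operatorname{div}\xi\le c\,\eta .
\end{equation}
We apply this to two fields.

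First take the field $W-Q_W$ on the whole box. Its function $\phi$ is $D(\pi W\|Q_W)+D(Q_W\|\pi W)$. By Pinsker's inequality and the independence of the rows, this is at least a constant times $|z|^2$. Lemma~\ref{l:diff}(a) and \eqref{e:div} yield
\begin{equation}\label{e:strong}
\int_{\Omega\times[-r,0]}\alpha_2\le c\,\eta .
\end{equation}

Next take the field of Lemma~\ref{l:field}. It preserves $I$, so it is tangent to each slice $\Omega\times\{s\}$, and \eqref{e:div} can be applied within the slice. This yields
\begin{equation}\label{e:weak}
\int_{\Omega\times\{s\}}\alpha_\omega\le c\,\eta\qquad\text{for every }s\in[-r,0].
\end{equation}
Unlike \eqref{e:strong}, this bound prevents concentration in a thin layer under $\Sigma$.

Every $\pi$ satisfies $|z|\le2\sqrt{\omega(\pi)}+4|z|^2$. The first term suffices if $\max_x\pi_x\le3/4$, and the second suffices otherwise. By Jensen's inequality, $\alpha\le2\sqrt{\alpha_\omega}+4\alpha_2$. Put $h=\sqrt\eta\le r$. Using \eqref{e:strong}, and \eqref{e:weak} with the Cauchy--Schwarz inequality, we get
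\begin{equation}\label{e:layer}
\int_{\Omega\times[-h,0]}\alpha\le c\,(h\sqrt\eta+\eta)\le c\,\eta .
\end{equation}
In particular, some $s^*\in[-h,0]$ has $\int_{\Omega\times\{s^*\}}\alpha\le c\eta/h$.

Join the two channels by the three segments
\[
(q,u,0)\to(q,u,s^*)\to(q,u+he,s^*)\to(q,u+he,0).
\]
Since $q$ stays fixed, the velocity of the channel lies in $\Hc$. By Lemma~\ref{l:diff}(b), the distance between the endpoints is at most $c$ times the integral of $\alpha$ along the path. Now integrate over $(q,u)\in\Omega'$. The first and last segments contribute at most $c\eta$, by \eqref{e:layer}. The middle one contributes at most $h\cdot c\eta/h$.
\end{IEEEproof}

\subsection{Mismatch tolerated by a universal code}
The idea is to follow a threshold score, which is a function of the output alone, as the channel moves in $\Sigma$. Its mean hardly changes, by Proposition~\ref{p:blind}. The mean score of the sent codeword changes at a rate given by the mismatch.

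\begin{IEEEproof}[Proof of Theorem~\ref{t:tol}]
Let $X^n$ be the codeword of a uniform message, $P_n$ its composition, and $M_n$ the number of messages. We add the index $n$ to $g$ and $\dist$. Assume that $\epsilon\le C/2$, and put $\eta=2A\epsilon$.

\emph{Step 1: the output divergence.} With $J_n(W)=\sum_xP_n(x)D(W_x\|Q_W)$, we have
\begin{equation}\label{e:gJ}
g_n(W)=J_n(W)-\tfrac1nI(X^n;Y^n).
\end{equation}
Sum this over the $A$ cyclic shifts of the rows of a channel $W\in\Sigma$. The terms $J_n$ add up to $AC$, so the sum tends to $A(C-R)\le A\epsilon$. The functions $g_n$ are nonnegative and uniformly Lipschitz. Hence, for large $n$, $g_n\le\eta$ on $\Sigma$, and therefore on the box.

By the chain rule and convexity, $g_n(V)\ge D(P_nV\|UV)$. So $|(P_n-U)V|\le c\sqrt\eta$ for all $V$ in the box. The differences of these channels contain a fixed ball in the space of directions, so
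\begin{equation}\label{e:comp}
|P_n-U|\le c\sqrt\eta .
\end{equation}

\emph{Step 2: the test channels.} Take $h=\sqrt\eta$ if $W_0$ is regular, and $h=\eta^{1/4}$ otherwise. Let $e_1,\dots,e_\kappa$ be the standard basis of $\R^\kappa$. For $W=W(q,u,0)\in\Pi$, define
\[
W^{j,\pm}=W(q,u\pm he_j,0)\in\Sigma,\qquad b_n(W)=\sum_{j,\pm}\dist_n(W,W^{j,\pm}).
\]
In both cases $\int_\Pi b_n\le ch^2$. In the regular case this is Proposition~\ref{p:blind}. Otherwise it follows from Lemma~\ref{l:marton}, because $W$ and $W^{j,\pm}$ have the same $Q_W$.

The $b_n$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which they converge uniformly to a continuous function $b$. This choice does not involve any metric.

\emph{Step 3: the threshold score.} Suppose that $d$ serves the code on $W\in\Pi$, with data $d_n,L_n,p$. Let $S_m(y)=\sum_id_n(x_m(i),y_i)$ be the score of message $m$, and let $F(y)$ be the $(L_n+1)$-th largest score. These functions are $2$-Lipschitz and bounded by $n$ in absolute value. Set
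\[
\Phi(V)=\tfrac1n\E_{P_V}F,\qquad \mu(V)=\sum_{x,y}P_n(x)V(y|x)d_n(x,y).
\]
Over a channel $V$, the mean score of the sent message is $n\mu(V)$.

Send any message $m$ over $W$. With probability at least $p$ its rank is at most $L_n$, and then $F-S_m<0$. Given $m$, the outputs are independent, so $F-S_m$ has variance at most $8n$ by the Efron--Stein inequality. By Chebyshev's inequality its mean is at most $\sqrt{8n/p}$. Averaging over $m$,
\begin{equation}\label{e:up}
\Phi(W)\le\mu(W)+o(1).
\end{equation}

We claim that, in the other direction, every $W'\in\Sigma$ satisfies
\begin{equation}\label{e:low}
\Phi(W')\ge\mu(W')-c\,\eta-o(1).
\end{equation}
Let $\gamma=2\eta/R<1$ and $V=(1-\gamma)W'+\gamma Q_{W'}$. By convexity and \eqref{e:gJ},
\[
J_n(V)\le(1-\gamma)\big(R+\eta+o(1)\big)\le R-\eta+o(1).
\]
For each $y$, at most $L_n$ messages score above $F(y)$. Over $V$, the probability that the sent message does so is therefore at most
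\[
\Pr\Big\{\log\frac{V^n(Y^n|X^n)}{Q_V^n(Y^n)}>n\big(R-\tfrac\eta2\big)\Big\}+\frac{L_n\,e^{n(R-\eta/2)}}{M_n}.
\]
Given $X^n$, the logarithm is a sum of bounded independent terms with mean $nJ_n(V)$. So both terms tend to zero, and $\Phi(V)\ge\mu(V)-o(1)$. Since $|V-W'|\le c\eta$, the claim \eqref{e:low} follows.

\emph{Step 4: the angle.} Subtracting \eqref{e:up} from \eqref{e:low} with $W'=W^{j,\pm}$ gives
\[
\mu(W^{j,\pm})-\mu(W)\le2b_n(W)+c\,\eta+o(1).
\]
By \eqref{e:comp}, Taylor's formula and $\sqrt\eta\le h$, the left side equals
\[
\pm\frac hA\Big\langle d_n,\frac{\partial W}{\partial u_j}\Big\rangle+O(h^2).
\]
The $\kappa$ vectors $\partial W/\partial u_j$ are linearly independent and preserve $Q_W$ and $I$. By \eqref{e:breg}, they form a basis of the orthogonal complement of $\nu_W$ in $\Hc$. This basis varies continuously over the compact patch. Using both signs and letting $n\to\infty$, we obtain
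\[
\theta(d,W)\le\tau(W):=c\,\big(b(W)/h+h\big).
\]
Finally, $\int_\Pi\tau\le ch$ by Step 2.
\end{IEEEproof}

\subsection{Optimal number of metrics}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}(i) and (ii)]
Choose a positive channel $W_0$ with $I(W_0)=C$. For (i), choose it regular, by Proposition~\ref{p:bin} or~\ref{p:gen}. Let $\rho$ be smaller than all its entries. Suppose that $R=C-\epsilon$ is $K$-achievable, with $\epsilon>0$. We may assume that $\epsilon$ is small enough for Theorem~\ref{t:tol}, since otherwise the bounds hold with a smaller $c_1$.

We first extract a subcode on which the successful metric does not depend on the message. Let $W_1,W_2,\dots$ be a dense sequence in $\Sigma$ that contains a dense subset of $\Pi$. Let $\delta_n\to0$ bound the failure probability in Definition~\ref{d:ck}. Choose $N_n\to\infty$ with $N_n\delta_n\to0$ and $N_n=o(n)$. By Markov's inequality, at least half of the messages fail with probability at most $2N_n\delta_n$ on each of $W_1,\dots,W_{N_n}$. For large $n$, each such message and each $j\le N_n$, some metric gives rank at most $L_n$ on $W_j$ with probability at least $1/(2K)$.

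Label each of these messages by its composition and by the $N_n$ indices of these metrics. There are at most $(n+1)^AK^{N_n}=e^{o(n)}$ labels. Keep only messages of the most frequent label, in such a number that the rate tends to $R$. Deleting messages does not increase any rank.

On each $W_j$, the sent message lies with probability tending to one in a list of at most $KL_n$ messages determined by the output. By Fano's inequality, $\frac1nI(X^n;Y^n)\to R$ on each $W_j$. By \eqref{e:gJ}, this quantity is uniformly Lipschitz in the channel, so the limit holds on all of $\Sigma$. The subcode is thus $\epsilon$-universal.

A metric with $d^\circ=0$ gives the same score to the whole subcode. For large $n$ it never yields rank at most $L_n$, and it can be replaced by any other metric. We may therefore take every $d_{k,n}$ to be a unit vector of $\Hc$. By a diagonal argument, pass to a subsequence along which each $d_{k,n}$ converges to some $d_k$, and the index attached to each $W_j$ is eventually constant. Then, on each $W_j$, one of $d_1,\dots,d_K$ serves the subcode. By Theorem~\ref{t:tol} and continuity,
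\[
\min_k\theta(d_k,W)\le\tau(W)\qquad\text{for all }W\in\Pi .
\]

If $\theta(d_k,W)\le t$, then $\nu_W$ is within $\sqrt2\,t$ of $d_k$ or $-d_k$. Since $u$ is a coordinate for $\nu_W$, the set of such $W\in\Pi$ has measure at most $ct^\kappa$. When $t$ is a small enough constant times $K^{-1/\kappa}$, these $K$ sets cover at most half of $\Pi$. Hence $K^{-1/\kappa}\le c\int_\Pi\tau$. The right side is at most $c\sqrt\epsilon$ in case (i), and at most $c\,\epsilon^{1/4}$ in case (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}(iii)]
Choose unit vectors $d_1,\dots,d_K$ such that every point of the unit sphere of $\Hc$ is within $\delta\le cK^{-1/\kappa}$ of one of them. Let $T$ be a channel with $I(T)>0$ and entries at least $\rho/2$, and choose $k$ with $|d_k-\nu_T|\le\delta$. If $Q_V=Q_T$ and $\langle d_k,V-T\rangle\ge0$, then \eqref{e:breg} and Pinsker's inequality give
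\[
A\big(I(V)-I(T)\big)\ge-\delta|\Lambda_T|\,|V-T|+\tfrac12|V-T|^2\ge-\tfrac12\delta^2|\Lambda_T|^2 .
\]
So $I(V)\ge I(T)-\lambda$, where $\lambda=\frac12B\delta^2\log^2(2/\rho)$.

If $\lambda\ge C$ there is nothing to prove. Otherwise, take $R,\gamma>0$ with $R+2\gamma<C-\lambda$, and use the codebooks of Lemma~\ref{l:pack}. With probability tending to one, uniformly on $\Sc$, two events occur. First, the conditional type $T$ of the sent codeword has entries at least $\rho/2$ and $I(T)\ge C-\gamma$. Second, every other codeword has empirical mutual information below $R+\gamma<I(T)-\lambda$.

On these events, the sent codeword is the unique maximizer of $d_k^n$ for the index $k$ chosen above. It also has the largest empirical mutual information among the $K$ candidates.
\end{IEEEproof}

\begin{corol}
For every pair of alphabets with $A,B\ge2$ and $(A,B)\ne(2,2)$, there is a compact compound set whose capacity is not achieved by any generalized linear decoder with any code. Ties are counted as errors or broken uniformly at random.
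\end{corol}

\begin{corol}
For the same alphabets, $\beta_K<1$ for every $K$. If $A\le B$, then $1-\beta_K\ge c_1K^{-2/\kappa}$ for some $c_1>0$ depending only on the alphabets.
\end{corol}
\begin{IEEEproof}
The first corollary follows from Theorem~\ref{t:main}(ii) and the remark after Definition~\ref{d:ck}.

For the second, suppose that $K$ metrics satisfy $I_{\rm MIS}\ge\beta I$ on all channels. Use Lemma~\ref{l:pack} with $R+\gamma<\beta C$. With probability tending to one, uniformly on $\Sc$, the conditional type $T$ of the sent codeword has $I_{\rm MIS}(T)>R+\gamma$, while all other codewords have empirical mutual information below $R+\gamma$. The sent codeword is then the unique maximizer of $\max_kd_k^n$. Hence $\beta_KC\le C_K(\Sc)$, and Theorem~\ref{t:main} applies.
\end{IEEEproof}

\section{Discussion}
We have shown that, for $|\Y|\ge|\X|$ and on the compound sets of Theorem~\ref{t:main}(i), coming within $\epsilon$ of capacity takes $\Theta(\epsilon^{-\kappa/2})$ parallel linear decoders, however the code is designed. For binary inputs and ternary outputs, the case singled out in \cite{ap}, this number is $\Theta(\epsilon^{-1/2})$. Superposition, product constructions and subexponential lists can change only the constant. Codes containing training symbols are covered too, as long as the metrics are fixed in advance. A receiver that chooses its metric after seeing the output lies outside the model.

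Two questions are not settled here. First, when $|\Y|<|\X|$ the rows of a channel are linearly dependent, so no channel is regular, and our bounds differ by a factor of two in the exponent. Second, the matching achievability compares the $K$ candidates by empirical mutual information. For the plain maximum of the $K$ scores, we have proved only the converse.

\end{document}
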